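# The Size of k-ary Threshold Circuits as a Function of Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Obradovic and Parberry showed that unit-weight $k$-ary threshold circuits of depth 4 and size $O(nk^n)$ compute all $k$-ary functions of $n$ inputs. We determine how far this can be improved. For $n\ge3$ the optimal size in depth 4 is $\Theta(\sqrt{k^n\log k})$, and more depth saves only a constant factor. The leading constant is found for each fixed depth $d\ge4$ as $k\to\infty$, and for unrestricted depth when $k\ge3$. In depth 3 the behaviour changes at nine logic levels. For fixed $k$ the optimal size is, within a factor polynomial in $n$, equal to $k^{n/2}$ if $k\le9$ and to $(k/3)^n$ if $k\ge9$. In depth 2 no size is sufficient once $k\ge4$ and $n\ge2$. We also separate depths 3 and 4 explicitly when $k$ is a large prime: the function $x^3y \bmod k$ has size $O(\log^2k)$ in depth 4, but needs size $k^{1/16-o(1)}$ in depth 3.

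## 1 INTRODUCTION

A $k$-ary neuron applies a nondecreasing step function with values in $\mathbf Z_k=\{0,\dots,k-1\}$ to a weighted sum. Obradovic and Parberry (1990) proposed it as a model of an analog neuron of limited precision, and called an acyclic network of such neurons with weights $\pm1$ a *$k$-ary threshold circuit*. Let $S_d(n,k)$ be the least size that suffices to compute every $f:\mathbf Z_k^n\to\mathbf Z_k$ in depth $d$, and let $S(n,k)$ be the same quantity for unrestricted depth. Their Theorem 6.2 gives
$$S_4(n,k)\le(2n+1)k^n+k+1,$$
and they ask which functions need exponential size in constant depth.

We will prove that for fixed $k$ and large $n$, the value of $S_d(n,k)$ is as follows, up to factors polynomial in $n$.

| | $k=2,3$ | $4\le k\le9$ | $k\ge10$ |
|---|---|---|---|
| $d=2$ | $k^n$ | $\infty$ | $\infty$ |
| $d=3$ | $k^{n/2}$ | $k^{n/2}$ | $(k/3)^n$ |
| $d\ge4$ | $k^{n/2}$ | $k^{n/2}$ | $k^{n/2}$ |

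At high precision the trade-off between size and depth can be found asymptotically. For fixed $d\ge4$ and $k\to\infty$, uniformly in $n\ge3$,
$$S_d(n,k)\sim\sqrt{2\,\frac{d-2}{d-3}\,k^n\log_3k}.$$

The closest earlier work is on binary circuits. With arbitrary weights the optimal size is asymptotic to $2\sqrt{2^n/n}$ (Nechiporuk, 1964; Lupanov, 1973). Size $O(2^{n/2})$ is possible in depth 3 (Siu, Roychowdhury & Kailath, 1991), and $2^{n/2}$ is the right order for unit weights (Horne & Hush, 1994). We take from these papers the counting method and the idea of storing a truth table in the weights. The table above shows that the binary picture fails for larger $k$, the reason being that the first layer sees the input from only $3^n$ directions.

For explicit functions, Hajnal et al. (1993) separated depths 2 and 3 of binary unit-weight circuits, and Håstad and Goldmann (1991) treated depth 3 with small bottom fan-in. In Section 7 we adapt their methods to $k$-ary circuits of depth 3. The resulting lower bound is exponential in the number of input bits. It needs large $k$, and has no consequence for binary circuits of depth 3.

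## 2 THE CIRCUIT MODEL

The inputs form layer 0. A *gate* forms a sum of nodes in earlier layers, with coefficients in $\{-1,0,1\}$, and outputs the number of its thresholds $h_1\le\dots\le h_{k-1}$ that the sum reaches. Thresholds may coincide, so a gate can apply any nondecreasing function with values in $\mathbf Z_k$. A *clamp gate* applies $t\mapsto\min(k-1,\max(0,t))$, after adding a constant. The *size* is the number of gates, and the *depth* is the number of layers of gates. We write $[P]$ for the indicator of $P$, and $e(t)=e^{2\pi it}$.

Let $U=\{-1,0,1\}^n$, and let $V$ be the real vector space spanned by all functions $\psi(w\cdot x)$ on $\mathbf Z_k^n$ with $w\in U$. Whatever a gate receives from layers 0 and 1 belongs to $V$. Since $w\cdot x$ takes at most $nk$ values,
$$\dim V\le3^nnk. \tag{1}$$

A function is *available* from a set of gates if it is a constant plus a sum of their outputs with coefficients in $\{-1,0,1\}$. For any function $\chi$ with values in $\{0,1\}$ and integers $t\ge t_0$,
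$$\chi(t)=\chi(t_0)+\sum_{j>t_0}\bigl(\chi(j)-\chi(j-1)\bigr)[t\ge j]. \tag{2}$$
Hence, for $1\le c<k$ and $w\in U$, the function $c\,\chi(w\cdot x)$ is available from the first-layer gates $c\,[w\cdot x\ge j]$. These gates do not depend on $\chi$.

**Lemma 2.1 :** For every constant $C$ there is a set of $O(nk\log k)$ first-layer gates from which all functions $\sum_i\phi_i(x_i)$, with $\phi_i$ integer-valued and $|\phi_i|\le Ck$, are available.

**Proof:** List the powers of two below $k$, followed by $\lceil4C\rceil$ copies of $k-1$. Call these numbers the *denominations*. Every integer in $[0,2Ck]$ is the sum of a sublist. So $\phi_i$ is a constant plus $\sum_cc\,\chi_{i,c}(x_i)$, where $c$ runs through the list and each $\chi_{i,c}$ has values in $\{0,1\}$. Apply (2), with separate gates for each $i$ and each entry of the list. $\square$

The next lemma uses the sampling argument of Bruck and Smolensky (1992), with one sample shared among many functions.

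**Lemma 2.2 :** Fix $k$ and $\delta>0$. Let $\mu$ be a distribution on $U$ and let $L\ge1$. Suppose that we are given at most $k^n$ functions
$$P(x)=\mathbf E_{w\sim\mu}\,\psi_{P,w}(w\cdot x),\qquad|\psi_{P,w}|\le L.$$
Then there is a set of $O(n^2L^2)$ first-layer gates such that each $P$ is everywhere within $\delta$ of a positive multiple of an available function.

**Proof:** Draw $w_1,\dots,w_R$ independently from $\mu$. For each $P$, $l$ and $t$, independently draw a bit $\chi_{P,l}(t)$ with mean $(1+\psi_{P,w_l}(t)/L)/2$. For fixed $P$ and $x$, the $R$ variables $L(2\chi_{P,l}(w_l\cdot x)-1)$ are independent, are bounded by $L$, and have mean $P(x)$. By Hoeffding's inequality, their average misses $P(x)$ by more than $\delta$ with probability at most $2\exp(-R\delta^2/2L^2)$.

There are at most $k^{2n}$ pairs $(P,x)$, so for some $R=O(nL^2)$ one outcome is good for all of them. By (2), at most $nk$ gates for each $l$ make all the sums $\sum_l\chi_{P,l}(w_l\cdot x)$ available. $\square$

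## 3 LOWER BOUNDS BY COUNTING

From now on let $Y=\sqrt{k^n\log_3k}$.

**Theorem 3.1 :** Let $n\ge3$.

(a) As $k^n\to\infty$, $S(n,k)\ge(1-o(1))\sqrt2\,Y$.

(b) $S_3(n,k)=\Omega\bigl(k^{n-1}/(n^23^n)\bigr)$, with an absolute constant.

(c) For fixed $d\ge4$, as $k^n\to\infty$ with $k\ge10$,
$$S_d(n,k)\ge(1-o(1))\sqrt{2(d-2)/(d-3)}\;Y.$$

**Proof:** Suppose that $s$ gates suffice for all $k^{k^n}$ functions. We may assume that $s\le k^n$. Every sum in the circuit is then an integer of absolute value at most $2k^{n+1}$. So each sum, and without loss of generality each threshold, has at most $Q=4k^{n+1}+2$ possible values. Note that $\log Q=O(n\log k)$.

Number the gates in topological order, with the output last. There are at most $3^{s^2/2+sn}Q^{ks}$ circuits, whence
$$Y^2\le s^2/2+O(snk\log k).$$
Since $nk\log k=o(Y)$ for $n\ge3$, this proves (a).

Now fix the depth $d\ge3$, with the output alone in layer $d$. We need not describe the first layer at all. For each later gate we record its layer, its thresholds, and the member of $V$ that it receives from layers 0 and 1. Members of $V$ are determined by their values at some fixed set of $\dim V$ points, so there are at most $dQ^{k+\dim V}$ choices for each gate.

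It remains to record the weights among the later gates. At most $s$ of these enter the output. At most $(1-\frac1{d-2})s^2/2$ join different layers among $2,\dots,d-1$. By (1),
$$Y^2\le\frac{d-3}{d-2}\cdot\frac{s^2}2+O(s\,n^23^nk\log k). \tag{3}$$
For $d=3$ the first term vanishes, which gives (b). For $k\ge10$,
$$\frac{n^23^nk\log k}{Y}=O\!\left(n^2\,(9/10)^{n/2}\sqrt{\frac{\log k}{k}}\right).$$
This tends to zero as $k^n\to\infty$, so (3) gives (c). $\square$

## 4 CIRCUITS OF DEPTH TWO

Obradovic and Parberry found that canonical thresholds exist only for $k\le3$. The same boundary decides whether two layers are universal. The eight points below form a switching component in the sense of discrete tomography (see Hajdu & Tijdeman, 2001).

**Theorem 4.1 :** If $k\ge4$ and $n\ge2$, then $S_2(n,k)=\infty$.

**Proof:** Set all but two inputs to zero. A circuit of depth 2 then computes a nondecreasing function of some
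$$v(x,y)=\phi_1(x)+\phi_2(y)+\phi_3(x+y)+\phi_4(x-y). \tag{4}$$
Let
$$A=\{(0,1),(1,3),(3,2),(2,0)\},\qquad B=\{(1,0),(3,1),(2,3),(0,2)\}.$$
Each of $x$, $y$, $x+y$ and $x-y$ takes the same four values on $A$ as on $B$. Thus $v$ has the same sum over both sets, and the output cannot be 1 on all of $A$ and 0 on all of $B$. $\square$

**Theorem 4.2 :** If $k=2$ or $k=3$, then $S_2(n,k)$ is $\Omega(k^n/n)$ and $O(n^2k^n)$.

**Proof:** For $s\le k^n$, a circuit of depth 2 and size $s$ is described by $O(sn)$ bits. This gives the lower bound.

Every residue modulo $k$ has a representative in $\{-1,0,1\}$. The Fourier expansion of $f$ can therefore be written as $\sum_w\mathrm{Re}\,(\hat f(w)e(w\cdot x/k))$, over $k^n$ vectors $w\in U$. Suppose that $f\ne0$ and put $L=\sum_w|\hat f(w)|$. Then $L\ge1$, and $L\le2k^{n/2}$ by Parseval's identity. Apply Lemma 2.2 with $\mu(w)=|\hat f(w)|/L$ and $\delta=1/3$, and let the output gate round the approximation. $\square$

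## 5 CIRCUITS OF DEPTH THREE

Three layers are always enough. When $n$ is fixed, a simple construction has optimal order.

**Theorem 5.1 :** $S_3(n,k)\le k^{n-1}+O(nk\log k)$. For fixed $n\ge3$, $S_3(n,k)=\Theta(k^{n-1})$.

**Proof:** For each $(a_2,\dots,a_n)$, use Lemma 2.1 to feed
$$f(x_1,a_2,\dots,a_n)-k\sum_{i\ge2}[x_i\ne a_i]$$
into a clamp gate. The sum of these gates is $f(x)$. The lower bound is Theorem 3.1(b). $\square$

When $k\ge9$ is fixed, meeting Theorem 3.1(b) requires each second-layer gate to handle almost $3^n$ inputs, and so to exploit nearly the full dimension of $V$. We achieve this by superposing patterns, as in an associative memory (Hopfield, 1982). Each pattern is given a random sign, which keeps the superposition small enough for unit weights.

**Theorem 5.2 :** Fix $k\ge2$ and let $\alpha=\max(\sqrt k,\,k/3)$. Then $S_3(n,k)$ is $\Omega(\alpha^n/n^2)$ and $O(n^3\alpha^n)$.

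**Proof:** The lower bound follows from Theorem 3.1(a) and (b). For the upper bound let $n$ be large, and define
$$\kappa(t)=\frac{1+2\cos(2\pi t/k)}3,\qquad\Gamma(x)=\prod_{i=1}^n\kappa(x_i)=\mathbf E_w\cos(2\pi\,w\cdot x/k),$$
where $w$ is uniform on $U$. We have $\kappa(0)=1$, and there is a constant $0<\gamma<1$ with $|\kappa(t)|\le1-\gamma$ whenever $k\nmid t$. The sum $\sum_{t\in\mathbf Z_k}\kappa(t)^2$ is $k/3$ for $k\ge3$ and $10/9$ for $k=2$. Hence for every $x$,
$$\sum_{a\in\mathbf Z_k^n}\Gamma(x-a)^2\le\alpha^n. \tag{5}$$
Choose an integer $r=O(\log n)$ with $(1-\gamma)^r\le n^{-2}$. Call $a$ *far* from $x$ if their Hamming distance exceeds $r$. In that case $\Gamma(x-a)^2\le n^{-4}$.

*Dividing the inputs.* We claim that $\mathbf Z_k^n$ can be partitioned into $O(n^2\alpha^n)$ nonempty sets $A$ such that:

1. $f$ is constant on $A$, and $|A|\le M=\lceil k^{n/2}\rceil$;
2. distinct points of $A$ have Hamming distance greater than $2r$;
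3. for every $x\in\mathbf Z_k^n$, the sum of $\Gamma(x-a)^2$ over the $a\in A$ far from $x$ is at most $2n^{-2}$.

Colour the points independently and uniformly with $J=\lceil n^2\alpha^n\rceil$ colours. For a given $x$ and colour class, the sum in property 3 has independent terms in $[0,n^{-4}]$, and its mean is at most $n^{-2}$ by (5). By the Chernoff bound it exceeds $2n^{-2}$ with probability at most $\exp(-n^2/3)$. There are only $e^{O(n)}$ pairs of a point and a colour, so with probability $1-o(1)$ all colour classes have property 3.

A Hamming ball of radius $2r$ has $\Delta=e^{O(\log^2n)}$ points. The probability that some point has three others of its own colour within distance $2r$ is at most
$$k^n(\Delta/J)^3\le\Delta^3k^{-n/2}=o(1).$$
Fix a colouring which avoids both failures. Within a colour class, the graph joining points at distance at most $2r$ has maximum degree at most two. So the class splits into three sets with property 2. Split these according to the value of $f$, and then into pieces of size at most $M$. Properties 2 and 3 pass to subsets, and at most $3kJ+k^n/M$ pieces are needed. This proves the claim.

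*Recognizing one set.* For each $A$, choose independent random signs $\epsilon_a$ and put
$$P_A(x)=\sum_{a\in A}\epsilon_a\Gamma(x-a),\qquad\psi_{A,w}(t)=\sum_{a\in A}\epsilon_a\cos\frac{2\pi(t-w\cdot a)}k.$$
Then $P_A(x)=\mathbf E_w\psi_{A,w}(w\cdot x)$.

By Hoeffding's inequality and property 3, the points far from a given $x$ contribute more than $\gamma/4$ in absolute value to $P_A(x)$ with probability at most $2\exp(-\gamma^2n^2/64)$. Similarly, $|\psi_{A,w}(t)|$ exceeds $L=3\sqrt{nM}$ with probability at most $2\exp(-9n/2)$. There are $k^n$ points $x$, and $3^nk$ pairs $(w,\,t\bmod k)$. We can therefore fix signs for which none of these events occurs.

By property 2, at most one point of $A$ is not far from $x$. It follows that
$$|P_A(x)|\ge1-\gamma/4\quad\text{if }x\in A,\qquad|P_A(x)|\le1-3\gamma/4\quad\text{if }x\notin A. \tag{6}$$

*The circuit.* Apply Lemma 2.2 to all the $P_A$ together, with $\delta=\gamma/8$. This gives a first layer of $O(n^3k^{n/2})$ gates, and approximations $\tilde P_A$. For each $A$, the second layer has the two gates
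$$f(A)\,[\tilde P_A\ge1-\gamma/2],\qquad f(A)\,[-\tilde P_A\ge1-\gamma/2].$$
By (6) their sum is $f(A)[x\in A]$. The output gate adds up the second layer. $\square$

## 6 CIRCUITS OF DEPTH FOUR AND MORE

With a fourth layer, each weight between the two middle layers can hold one ternary digit of the truth table.

**Theorem 6.1 :** For all $n\ge3$ and $k\ge2$, both $S_4(n,k)$ and $S(n,k)$ are $\Theta(\sqrt{k^n\log k})$, with absolute constants.

**Proof:** The lower bound follows from Theorem 3.1(a). Let $a=\lceil\log_3k\rceil$ and $\beta=\sum_{t=0}^{a-1}3^t$. Choose integers $1\le y<k$ and $0\le j<n$ such that $m=yk^j$ is within a factor of two of $\sqrt{ak^n}$. The input is determined by its *column* $(x_1,\dots,x_j,\,x_{j+1}\bmod y)$ and its *row* $(\lfloor x_{j+1}/y\rfloor,x_{j+2},\dots,x_n)$. There are $m$ columns and at most $2k^n/m$ rows.

For a row or column $u$, let $D_u(x)$ be the number of inputs $x_i$ inconsistent with $u$. The first layer is given by Lemma 2.1. For each row $u$ and each $0\le t<a$, the second layer has a clamp gate with input $3^t-kD_u(x)$. It outputs $3^t$ on row $u$ and zero elsewhere.

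For each column $v$, the third layer has a clamp gate which receives $\beta-3kD_v(x)$. It also receives gate $(u,t)$ with weight $z_t-1$, where $\sum_tz_t3^t$ is the ternary expansion of the value of $f$ in row $u$ and column $v$. (Use the value zero if there is no such input.) This gate outputs $f(x)$ if $x$ is in column $v$, and zero otherwise. The output gate adds up the third layer. The size is $O(m+ak^n/m+nk\log k)=O(Y)$. $\square$

To match the constants in Theorem 3.1, almost every pair of gates in different middle layers must hold a ternary digit. Thus one gate must select a row on some inputs and read a column on others. We first describe such a memory separately from the circuit that controls it.

**Lemma 6.2 :** Fix $q\ge2$ and let $N\to\infty$. Let $\nu\ge3$, and let $a,b\le N^{o(1)}$ be positive integers with $3^{a-1}<k$. Put $\beta=\sum_{t=0}^{a-1}3^t$ and $L=2\beta+bk$. Suppose that each address $X\in\mathbf Z_N^\nu$ is assigned a word $T(X)$ of $b$ nonnegative integers less than $\min(k,3^a)$. Then there is a unit-weight array of
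$$(1+o(1))\sqrt{\frac{2q}{q-1}\,abN^\nu}$$
clamp gates in $q$ layers, with the following properties. The $o(1)$ is uniform in $\nu$.

(i) Each address has a *type* $\tau(X)=(\sigma(X_1),c(X_2))$, and there are fewer than $q^2$ types.

(ii) Besides its connections within the array, each gate receives one *control signal* $\sum_i\phi_i(\tau(X),X_i)$, with integers $|\phi_i|\le L$. In the first layer the $\phi_i$ do not depend on the type.

(iii) Each layer contains disjoint $b$-tuples of gates, called *target groups*. On address $X$, one target group outputs $T(X)$, and its layer depends only on $\tau(X)$. In one earlier layer, $a$ gates output $1,3,\dots,3^{a-1}$. All other gates output zero.

**Proof:** *Addresses.* Let
$$m_0=\sqrt{\frac{2aN^\nu}{bq(q-1)}}=N^{\nu/2+o(1)}.$$
For large $N$ we can write $m_0=N^jy_0^2$, with $j$ an integer, $0\le j\le\nu-2$, and $N^{1/4}\le y_0<N^{3/4}$. Put $y=\lfloor y_0\rfloor$. Define the column $v$, the row $u$, and the type of $X$ by
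$$v=(X_1\bmod y,\ X_2\bmod y,\ X_3,\dots,X_{j+2}),$$
$$u=\Bigl(\Bigl\lfloor\frac{X_1}{(q-1)y}\Bigr\rfloor,\ \Bigl\lfloor\frac{X_2}y\Bigr\rfloor,\ X_{j+3},\dots,X_\nu\Bigr),$$
$$\sigma=1+\bigl(\lfloor X_1/y\rfloor\bmod(q-1)\bigr),\qquad c=1+\bigl(\lfloor X_2/y\rfloor\bmod q\bigr).$$
The triple $(u,\sigma,v)$ determines $X$, and $u$ determines $c$. Both $y$ and $N/y$ tend to infinity. So there are $(1+o(1))m_0$ columns, and the number of rows with a given value of $c$ is
$$(1+o(1))\frac{N^\nu}{q(q-1)m_0}=(1+o(1))\frac{bm_0}{2a}.$$

*Groups.* In every layer, give each column a target group of $b$ gates. Give each row two *source groups* of $a$ gates, the first in layer $c$ and the second in layer $q+1-c$. Target groups are pairwise disjoint, and so are source groups, but the two kinds may share gates. Thus $(1+o(1))bm_0$ gates in each layer are enough, and this gives the stated size.

If $\sigma\le q-c$, the address $X$ uses the first source group of its row, and the target group of its column in layer $c+\sigma$. Otherwise it uses the second source group, and the target group of its column in layer $\sigma+1$. In both cases the source layer precedes the target layer.

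The two groups together determine $(u,\sigma,v)$, so no connection is used by two addresses. The weight from the source gate numbered $t$ (where $0\le t<a$) to the $l$th target gate is set to $z_t-1$, where $\sum_tz_t3^t$ is the ternary expansion of the $l$th entry of $T(X)$. All other weights are zero.

*Control.* Let $D_u$ and $D_v$ count inconsistent coordinates of $X$, as before. The type determines the source layer, the target layer, and whether a first or a second source group is used. For a given type, assign signals as follows.

- In the source layer, gate $t$ of a source group of the required kind, belonging to row $u$, gets $3^t-LD_u(X)$.
- In the target layer, each gate in the target group of column $v$ gets $\beta-LD_v(X)$.
- Every other gate gets $-L$.

Layer 1 is never the target layer. Its source groups have $c=1$ or $c=q$, and each of them is used by all addresses in its row. So in layer 1 we may use the signals $3^t-LD_u(X)$ regardless of type, and $-L$ for gates in no source group. This proves (ii).

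We check (iii) by induction on the layer. The outputs of the earlier layers total at most $\beta+bk$. A gate outside the two groups used by $X$ has signal at most $\beta-L$, and so outputs zero. Source gate $t$ receives nothing from the array, and so outputs $3^t$. A target gate receives $\beta+\sum_t(z_t-1)3^t$, which is the required entry. $\square$

**Theorem 6.3 :** Fix $d\ge4$. As $k\to\infty$, uniformly in $n\ge3$,
$$S_d(n,k)\sim\sqrt{2\,\frac{d-2}{d-3}\,k^n\log_3k}.$$

**Proof:** The lower bound is Theorem 3.1(c). Apply Lemma 6.2 with $q=d-2$, $N=k$, $\nu=n$, $a=\lceil\log_3k\rceil$, $b=1$ and $T=f$. Here $L\le4k$. Place the array in layers $2,\dots,d-1$. Lemma 2.1 supplies the control signals of its first layer.

For every type $\tau$, index $i$, value $z\in\mathbf Z_k$ and denomination $c'$, add to layer 2 the gate
$$c'\,[\tau(x)=\tau\text{ and }x_i=z].$$
This gate tests three conditions on single inputs, so Lemma 2.1 supplies its input also. There are $O(nk\log k)=o(Y)$ such gates, and all remaining control signals are available from them. The output gate adds up the whole array and subtracts $\beta$. $\square$

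For bounded $k$, the loss from rounding up $\log_3k$ is removed by encoding many values of $f$ together.

**Theorem 6.4 :** As $k^n\to\infty$ with $n\ge3$ and $k\ge3$, $S(n,k)\sim\sqrt{2k^n\log_3k}$.

**Proof:** The lower bound is Theorem 3.1(a). By passing to subsequences, we may assume that $k\to\infty$ or that $k$ is fixed. In the first case, use Theorem 6.3 with $d$ arbitrarily large.

In the second case, fix $q$ and $h_0$, and write $n=3r+h$ with $h_0\le h\le h_0+2$. Read the first $3r$ inputs as an address in $\mathbf Z_N^3$, where $N=k^r$. Let $T(X)$ encode the $k^h$ values of $f$ at that address by $b=\lceil k^h\log_3k\rceil$ ternary digits. Apply Lemma 6.2 with $a=1$. All the indicators $[X_i=z]$ can be computed in layer 2. So $O(N)=o(Y)$ gates placed before the array provide its control signals, as in the previous proof.

For each layer of the array and each $l\le b$, one clamp gate adds the $l$th members of the target groups in that layer. A control signal subtracts $L$ from its input unless this is the target layer. Adding these gates over the layers recovers $T(X)$. Now $f(x)$ is a function of $T(X)$ and the last $h$ inputs, and Theorem 5.1 computes it with $O(1)$ further gates. The total size is at most
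$$(1+o(1))\sqrt{\frac{2q}{q-1}\,k^n\,(\log_3k+k^{-h_0})}.$$
Since $q$ and $h_0$ are arbitrary, the result follows. $\square$

## 7 AN EXPLICIT FUNCTION

The lower bounds of Section 3 name no particular function. We now give one which is hard for depth 3 and easy for depth 4. The proof combines a variant of the discriminator method of Hajnal et al. (1993) with repeated use of the Cauchy–Schwarz inequality, as in Babai, Nisan and Szegedy (1992). A $k$-ary gate counts as $k-1$ binary gates, a loss which would make the usual discriminator bound trivial. We recover this factor from the fact that the output takes all $k$ values.

**Theorem 7.1 :** Let $k\ge5$ be prime and $f(x,y)=x^3y\bmod k$. Then $f$ has a $k$-ary threshold circuit of depth 4 and size $O(\log^2k)$. Every $k$-ary threshold circuit of depth 3 for $f$ has size $\Omega(k^{1/16}/\log^4k)$.

**Proof:** *Upper bound.* A Boolean function of one input is a constant plus the difference of two gates, which count its upward and its downward steps. So with $\ell=\lceil\log_2k\rceil$, a first layer of $4\ell$ gates makes available the bits $a_i$ of $x^3\bmod k$ and the bits $b_j$ of $y$.

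The second layer has the $\ell^2$ gates $(2^{i+j}\bmod k)[a_i+b_j\ge2]$. Their sum $Z$ is congruent to $x^3y$ and is less than $\ell^2k$. The third layer has the gates $[Z\ge tk]$ and $(k-1)[Z\ge tk]$ for $1\le t\le\ell^2$. Their sum is $k\lfloor Z/k\rfloor$, and the output gate subtracts it from $Z$.

*Lower bound.* Take a circuit of depth 3 and size $s\le k$. Write $f=g(u)$, where $u$ is the integer sum entering the output gate. Since $f$ is onto, the nondecreasing function $g$ takes every value in $\mathbf Z_k$ at some integer. Thus $f(\xi)>f(\xi')$ implies $u(\xi)-u(\xi')\ge f(\xi)-f(\xi')$. Averaging $(u(\xi)-u(\xi'))(f(\xi)-f(\xi'))$ over independent uniform inputs gives
$$\mathrm{Cov}(u,f)\ge\mathrm{Var}(f)=\Omega(k^2). \tag{7}$$
The last estimate holds because $f$ is uniformly distributed for each fixed $x\ne0$.

As $u$ is a signed sum of at most $s+1$ nodes, it is enough to prove that every node $G$ in layers 0, 1 and 2 satisfies
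$$|\mathrm{Cov}(G,f)|=O(k^{2-1/16}\log^4k).$$
Such a node is a sum of $k-1$ indicators $[v\ge h]$, where $v$ is integer-valued, has the form (4), and satisfies $|v|=O(k^2)$. Put $F=f-(k-1)/2$. Then $|\mathbf EF|<1$, so it suffices to prove
$$\bigl|\mathbf E\,F\,[v\ge h]\bigr|=O(k^{1-1/16}\log^4k). \tag{8}$$

We use two standard finite Fourier expansions. First,
$$F=\sum_{a=1}^{k-1}c_a\,e(ax^3y/k),\qquad\sum_a|c_a|=O(k\log k).$$
Second, on the integers $|t|\le R$, the indicator of a half-line is a linear combination of exponentials $e(\theta t)$ whose coefficients have total absolute value $O(\log R)$.

Divide the inputs into four regions according to whether $x+y\ge k$ and whether $x-y\ge0$. On each region, $x+y$ and $x-y$ are determined by their residues modulo $k$, so there we may replace $\phi_3$ and $\phi_4$ by functions of period $k$. Expand $F$, the indicator $[v\ge h]$, and the two indicators defining the region. The exponentials arising from the last two are products of a function of $x$ and a function of $y$. Hence the left side of (8) is at most $O(k\log^4k)$ times the largest possible value of
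$$\Lambda=\bigl|\mathbf E\,e(ax^3y/k)\,b_1(x)\,b_2(y)\,b_3(x+y)\,b_4(x-y)\bigr|.$$
Here $a\not\equiv0$, arithmetic is modulo $k$, and the $b_i$ are arbitrary functions with $|b_i|\le1$.

If $|b|\le1$ and $b$ is constant on lines in direction $\eta$, then averaging along these lines and applying the Cauchy–Schwarz inequality gives, for any $H$,
$$|\mathbf E_\xi\,H(\xi)b(\xi)|^2\le\mathbf E_{\xi,t}\,H(\xi+t\eta)\overline{H(\xi)}.$$
Apply this with the directions $(0,1)$, $(1,0)$, $(1,-1)$ and $(1,1)$ in turn, using convexity to average over the shifts already introduced. Each step removes one $b_i$. Each remaining factor stays bounded by 1 and constant in its own direction.

The fourth difference of the quartic $x^3y$ in these directions, with steps $t_1,\dots,t_4$, is
$$t_1t_2t_3t_4\;\partial_y\partial_x(\partial_x^2-\partial_y^2)(x^3y)=6t_1t_2t_3t_4.$$
Since $6a\not\equiv0\pmod k$,
$$\Lambda^{16}\le\mathbf E\,e(6at_1t_2t_3t_4/k)=\Pr[t_1t_2t_3\equiv0]\le3/k.$$
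This proves (8), and the theorem follows from (7). $\square$

## 8 CONCLUSION

The size of the universal circuit of Obradovic and Parberry can be reduced to roughly its square root at the same depth, and for $n\ge3$ further layers improve only the constant. Its depth can be reduced to 3, but for fixed $k$ the square-root growth rate survives exactly when $k\le9$. For $n\ge2$ its depth can be reduced to 2 exactly when $k\le3$. In shallow unit-weight circuits, therefore, precision affects how many layers are needed as well as how many gates.

Two questions remain. We do not know the leading constant at fixed depth for a general fixed $k$. We also know no explicit function which, for fixed $k$, needs size exponential in $n$ in depth 3.
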